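# Random Parisi Matrices: Lifetime of Lacunae and a Lower Bound on the Freezing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxation generated by a locally constant random Parisi matrix with $N=p^\Gamma$ states. The landscape has zero slope, and the barrier fluctuations are independent with a common law without atoms. An analogy with directed polymers has suggested that trapping regions, or "lacunae", open at the polymer freezing time $t_{\rm cr}$. We show that the survival probability, averaged over initial states, is already of order $1/N$ beyond a threshold $t_0<t_{\rm cr}$. For log-concave barrier laws $t_{\rm cr}\ge e\,t_0$, and Gaussian barriers show that the constant $e$ is optimal. Our main result concerns the worst initial state. The time needed for all transition probabilities to come within a fixed relative error of $1/N$ has a deterministic lower bound $t_*$ as $N\to\infty$. The bound is attained with positive probability if the allowed error is large enough, and for every error if the barriers are Gaussian. On that event we find the limit law. The finite-size correction is proportional to $(\frac12\ln\Gamma+\ln\ln\Gamma)/\Gamma$, and the fluctuations, of order $1/\Gamma$, follow a randomly shifted Gumbel law.

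---

Diffusion over a hierarchy of barriers has served since the 1980s as a solvable model of relaxation in glasses [1]. Its transition matrix has the block form introduced by Parisi. It remains explicitly diagonalizable when every block is given its own value [2], so one can make the blocks random and ask what disorder does to the kinetics.

Avetisov, Bikulov and Nechaev [3] posed this question. They noticed that the modes of one hierarchy level add up to the partition function of a directed polymer on a tree, with time acting as inverse temperature. For a landscape of zero slope this is the polymer of Derrida and Spohn [4], which freezes at a time $t_{\rm cr}$. From its overlap distribution they inferred that for $t>t_{\rm cr}$, with probability $1-{\rm const}/t$, the space of states contains lacunae in which the system stays forever. Later rigorous work on random hierarchical Laplacians treated the density of states and the Poisson statistics of eigenvalues for positive slope [5, 6].

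The extremes of the polymer are now well understood. In the standard normalization, its minimal energy at depth $n$ converges in law after subtraction of $\frac32\ln n$ (Aïdékon [7]). The minimum over all depths beyond $n$ requires $\frac12\ln n$ (Mallein [8]). Aïdékon, Hu and Shi [9] proved that sums of Boltzmann weights along infinite paths are uniformly bounded; see [10] for refinements.

In this letter we determine how far the prediction of [3] can be carried. We first bound $t_{\rm cr}$ from below in terms of the averaged relaxation time. We then find when the last lacuna disappears. Once the problem is mapped to the polymer, the leading order can be deduced from known results, in particular [9]. The limit law is new to our knowledge, and its centering differs from those of both [7] and [8].

To define the model, take the infinite tree with root $\varnothing$ in which each vertex has $p\ge2$ children. Write $|v|$ for the depth of $v$, $v_k$ for its ancestor at depth $k$, and $u<v$ if $u$ is a strict ancestor of $v$. The vertices carry independent copies $\xi_v$ of a real random variable $\xi$. **We assume throughout that $\xi$ has no atoms.** No moment condition is needed. Put $\omega_v=e^{-\xi_v}$ and $\kappa=1-p^{-1}$.

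The states are the $N=p^\Gamma$ vertices of depth $\Gamma$. The states below $v$ form a basin of level $\gamma=\Gamma-|v|$. If $v$ is the last common ancestor of $x\ne y$, the transition rate is
$$T_{xy}=p^{-\gamma}\omega_v ,$$
and the diagonal of $T$ makes each row sum to zero. This is the case $\alpha=0$ of [3], before the rates are linearized in $\xi$.

Consider a function that is supported below $v$, is constant below each child of $v$, and has zero sum. Direct substitution shows that it is an eigenvector of $T$ with eigenvalue $-\lambda_v$, where
$$\lambda_v=\omega_v+\kappa\sum_{u<v}\omega_u . \tag{1}$$
These functions and the constants span the whole space. The projector attached to $v$ has diagonal entries $(p-1)p^{|v|}/N$ below $v$. Hence the survival probability $W(t,x)=(e^{tT})_{xx}$ satisfies
$$NW(t,x)=1+R_\Gamma(t,x),\qquad R_n(t,x)=(p-1)\sum_{k=0}^{n-1}p^k e^{-t\lambda_{x_k}} . \tag{2}$$
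Its average over initial states is given by
$$N\overline W(t,\Gamma)=1+(p-1)\sum_{|v|<\Gamma}e^{-t\lambda_v}. \tag{3}$$
(The corresponding formula in [3] weights the modes by $p^{-\gamma}$. The weight $p^{-\Gamma}$ is the one that gives $\overline W=1$ at $t=0$.)

Fix $a>0$. We say that a *lacuna* is present at time $t$ if $W(t,x)>(1+a)/N$ for some $x$. The matrix with entries $N(e^{tT})_{xy}-1$ is positive semidefinite, so
$$d_\Gamma(t):=\max_xR_\Gamma(t,x)=\max_{x,y}\left|N(e^{tT})_{xy}-1\right| .$$
In particular, any bounded basin that retains the system produces a lacuna when $N$ is large. For $N>1+a$ the last lacuna disappears at the time $\tau_\Gamma(a)$ that solves $d_\Gamma(t)=a$. This is the uniform mixing time of the chain.

The characteristic times are determined by the strictly convex, decreasing function
$$\psi(t)=\ln p+\ln\mathbb E\,e^{-\kappa t\omega}.$$
We define $t_0$, $t_{\rm cr}$, $t_*$ and $\theta$ by
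$$\psi(t_0)=0,\qquad \psi(t_{\rm cr})=t_{\rm cr}\psi'(t_{\rm cr}),\qquad t_*=\frac{\ln p}{|\psi'(t_{\rm cr})|},\qquad \theta=\frac{t_{\rm cr}}{t_*}. \tag{4}$$
The second equation is the freezing condition of [3, 4]. It has exactly one solution. Indeed, $\psi-t\psi'$ decreases strictly from $\ln p$, and it equals $\ln p$ minus the relative entropy of the law of $\omega$ tilted by $e^{-\kappa t\omega}$. This entropy diverges as $t\to\infty$, because the tilted law concentrates at the lower edge of the support, where there is no atom.

We begin with the averaged survival probability.

**Theorem 1.** *(i) We have $t_0<\min(t_{\rm cr},t_*)$. Almost surely, $\lim_{\Gamma\to\infty}N\overline W(t,\Gamma)$ is infinite for $t\le t_0$, and is finite and analytic for $t>t_0$. In particular, it has no singularity at $t_{\rm cr}$.*

*(ii) If $\xi$ has a log-concave density, then $t_{\rm cr}\ge e\,t_0$. If $\xi$ is a centered Gaussian of variance $\sigma^2$, then $t_{\rm cr}/t_0\to e$ as $\sigma\to\infty$.*

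*Proof.* (i) Since $\psi(t_{\rm cr})=t_{\rm cr}\psi'(t_{\rm cr})<0$, we have $t_0<t_{\rm cr}$. Then $\ln p=\int_0^{t_0}|\psi'|>t_0|\psi'(t_{\rm cr})|$, which gives $t_0<t_*$.

The mean of $\sum_ve^{-t\lambda_v}$ is $\mathbb E e^{-t\omega}\sum_ne^{n\psi(t)}$. So this Dirichlet series converges almost surely at all rational $t>t_0$, and is therefore analytic on $(t_0,\infty)$.

Biggins' theorem [11] states that the martingale $\sum_{|v|=n}\exp(-\kappa t\sum_{u<v}\omega_u-n\psi(t))$ has an almost surely positive limit if $t\psi'(t)<\psi(t)$. This condition holds at $t_0$. Reveal the vertices in order of depth. The conditional means of the terms $e^{-t_0\lambda_v}\in[0,1]$ then have an infinite sum. By the conditional Borel–Cantelli lemma, so do the terms.

(ii) Put $\varphi(u)=\psi(e^u/\kappa)=\ln p+\ln\mathbb E\exp(-e^{u-\xi})$. Marginals of log-concave functions are log-concave [12], so $\varphi$ is concave. Let $u_0,u_{\rm cr}$ correspond to $t_0,t_{\rm cr}$. Then $\varphi(u_{\rm cr})=\varphi'(u_{\rm cr})<0$, and
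$$0=\varphi(u_0)\le\varphi'(u_{\rm cr})\,(1+u_0-u_{\rm cr}).$$
Hence $u_{\rm cr}-u_0\ge1$.

Now let $\xi=\sigma\mathsf g$ with $\mathsf g$ standard normal. As $\sigma\to\infty$, the concave functions $w\mapsto\varphi(\sigma w)$ converge to $G(w)=\ln p+\ln\mathbb P(\mathsf g>w)$, so their derivatives converge locally uniformly. If $w_0$ is the zero of $G$, then $u_0/\sigma\to w_0$, and for every fixed $r$
$$\sigma\,(\varphi-\varphi')(u_0+r)\to(r-1)\,G'(w_0).$$
The limit changes sign at $r=1$. Thus $u_{\rm cr}-u_0\to1$. ∎

To treat the worst initial state we pass to polymer variables. Put
$$B=-\psi(t_{\rm cr})=\theta\ln p,\qquad \Delta_v=\kappa t_{\rm cr}\omega_v-B,\qquad V(v)=\sum_{u<v}\Delta_u .$$
By (4), $p\,\mathbb Ee^{-\Delta}=1$ and $\mathbb E\Delta e^{-\Delta}=0$. Let $S_k$ be the random walk from $0$ whose step law is that of $\Delta$ tilted by $pe^{-\Delta}$. Its steps are centered, have no atoms, and are at least $-B$. They have all moments, and their variance is $s^2=t_{\rm cr}^2\psi''(t_{\rm cr})$. Independence along a path gives
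$$\mathbb E\sum_{|v|=k}e^{-V(v)}f\big(V(v_1),\dots,V(v_k)\big)=\mathbb Ef(S_1,\dots,S_k). \tag{5}$$

Nagaev's theorem [13], valid for centered steps with a finite third moment, states that for $r\ge0$ and $k\ge1$
$$\Big|\mathbb P\big(\min_{j\le k}S_j\ge-r\big)-\mathbb P\big(|\mathsf g|\le r/(s\sqrt k)\big)\Big|\le C/\sqrt k . \tag{6}$$
In particular, the first probability is at most $C(1+r)/\sqrt k$. Constants $C$ may change from line to line.

The sum $M_m=\sum_{|v|=m}e^{-V(v)}$ is a martingale of mean one. Doob's inequality, followed by (5) and (6), gives for $\rho\ge0$
$$\mathbb P(\inf_vV(v)<-\rho)\le e^{-\rho},\qquad \mathbb P(\sqrt m\,M_m>u)\le e^{-\rho}+C(1+\rho)/u . \tag{7}$$
So $\sqrt m\,M_m$ is tight. Almost surely $M_m\to0$, and hence $\min_{|v|=m}V(v)\to\infty$.

The derivative martingale $\sum_{|v|=m}V(v)e^{-V(v)}$ converges almost surely to a finite, strictly positive limit [14, 7]. The integrability conditions of that theorem hold because $(1+\Delta^2)e^{-\Delta}$ is bounded. Apply it in every subtree, and place the mass $V(v)e^{-V(v)}$ on one ray through each $v$ of depth $m$. These measures are eventually positive and converge on every cylinder. Almost surely, they therefore converge weakly to a finite nonzero measure $\mu$ on the compact space of infinite rays, the critical cascade measure.

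For a ray $x$ put
$$R(x)=R_\infty(t_*,x),\qquad X=\sup_xR(x)=\lim_{n\to\infty}d_n(t_*).$$
Almost surely $R$ is finite and continuous. This is a case of [9], and it also follows from the estimates below.

**Theorem 2.** *There is a constant $K\in(0,\infty)$, depending only on $p$ and the law of $\xi$, such that the following holds for every $a>0$.*

*(i) Almost surely, $\tau_\Gamma(a)$ increases to a finite limit $\tau_\infty(a)\ge t_*$, with equality exactly when $X<a$. Moreover, $\mathbb P(\tau_\infty(a)>t_*)\sim Ka^{-\theta}$ as $a\to\infty$. If $\xi$ is unbounded below, then $\mathbb P(\tau_\infty(a)=t_*)>0$ for every $a$.*

*(ii) Define $Y_\Gamma$ by*
$$\frac{t_{\rm cr}}{\tau_\Gamma(a)}=\frac{t_{\rm cr}}{t_*}+\frac{\frac12\ln\Gamma+\ln\ln\Gamma+Y_\Gamma}{\ln N}. \tag{8}$$
*Then, for every real $y$ and with $c_0=\sqrt{2/(\pi s^2)}$,*
$$\lim_{\Gamma\to\infty}\mathbb P(Y_\Gamma\ge y)=\Phi(y):=\mathbb E\left[\mathbf 1_{\{X<a\}}\exp\left(-Kc_0\,e^y\int\frac{\mu(dx)}{(a-R(x))^{\theta}}\right)\right]. \tag{9}$$
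*On $\{X>a\}$ we have $Y_\Gamma\to-\infty$. If $\mathbb P(X<a)>0$, then conditionally on $X<a$ the variable $Y_\Gamma$ converges in law to a finite limit.*

Thus lacunae survive up to $t_*$ however large the contrast $a$ is chosen, and no larger deterministic lower bound holds for all $a$.

The proof follows the scheme of Lalley and Sellke [15] and Aïdékon [7]: we find a sharp tail estimate for one subtree and then condition on the top of the tree. The main work is the estimate in Lemma 3.

For $0<t\le t_*$ set
$$\beta=t/t_{\rm cr},\qquad \delta=t_{\rm cr}\ln p\,(1/t-1/t_*)\ge0 .$$
Then $pe^{-\kappa t\omega}=e^{-\beta(\Delta-\delta)}$. For $x$ below a vertex $v$ of depth $k\le n$, Eqs. (1) and (2) give the stochastic recursion
$$R_n(t,x)=R_k(t,v)+e^{-\beta(V(v)-\delta k)}R^{v}_{n-k}(t,x). \tag{10}$$
A superscript $v$ marks a quantity computed in the subtree rooted at $v$. Both $R_k(t,v)$ and $V(v)$ depend only on the barriers strictly above $v$.

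We first need the tail of $X$. Analogous tails are known for the global minimum of $V$ [16] and for a pure maximum recursion [17]. The reduction to a random walk used below goes back to Durrett and Liggett [18].

**Lemma 1.** *Let $U(z)=\mathbb P(X>e^{z/\theta})$. There are $A,K\in(0,\infty)$ such that $U(z)\le Ae^{-z}$ for all $z$, and $e^zU(z)\to K$ as $z\to\infty$.*

*Proof.* At $t=t_*$ we have $\beta=1/\theta$ and $\delta=0$, so
$$d_{k+1}(t_*)=(p-1)e^{-t_*\omega_\varnothing}+e^{-\Delta_\varnothing/\theta}\max_{|v|=1}d_k^v(t_*). \tag{11}$$
The same identity holds for $X$. Let $u_k(z)=\mathbb P(d_k(t_*)>e^{z/\theta})$. For large $z$ put $g(z)=-\theta\ln(1-(p-1)e^{-z/\theta})$. Then (11) gives
$$u_{k+1}(z)\le p\,\mathbb E\,u_k(z-g(z)+\Delta).$$

Take $\eta=1/(2\theta)$ and $F(z)=e^{-z}(1-e^{-\eta z})$. By Jensen's inequality $\chi=\mathbb Ee^{-\eta S_1}>1$. Since $g(z)=O(e^{-2\eta z})$, for $z\ge z_0$ we have
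$$p\,\mathbb EF(z-g(z)+\Delta)\le e^{-z}\big(e^{g(z)}-\chi e^{-\eta z}\big)\le F(z).$$
Enlarge $z_0$ so that $z-g(z)-B\ge1$ for $z\ge z_0$, and put $A=1/\min_{[1,z_0]}F\ge e$. Induction from $u_0=0$ gives $u_k\le AF$ on $[1,\infty)$. This proves $U(z)\le Ae^{-z}$, which is trivial for $z<1$.

For the limit put $h(z)=e^zU(z)\le A$. Dropping the first term in (11) gives $U(z)\ge\mathbb E[1-(1-U(z+\Delta))^p]$. Since $U(z+\Delta)\le Ae^{B-z}$, it follows that
$$h(z)\ge(1-Ce^{-z})\,\mathbb Eh(z+S_1). \tag{12}$$

Fix a large $\ell$. For $z\ge\ell$ let $J$ be the first time that $z+S_k<\ell$. With $\chi_1=\mathbb Ee^{-S_1}>1$, the process $e^{-z-S_k}-(\chi_1-1)\sum_{j<k}e^{-z-S_j}$ is a martingale. Stopping it gives
$$\mathbb E\sum_{j<J}e^{-z-S_j}\le \frac{e^{B-\ell}}{\chi_1-1}.$$
Iterate (12) up to time $J$ and use $\prod(1-b_j)\ge1-\sum b_j$. We obtain
$$h(z)\ge(1-Ce^{-\ell})\inf_{[\ell-B,\ell]}h,\qquad h(z)\ge\mathbb Eh(z+S_J)-Ce^{-\ell}. \tag{13}$$
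The function $U$ is everywhere positive, since a long run of steps $\Delta$ below a fixed negative number makes one term of $R$ arbitrarily large. Hence $h_-:=\liminf_{z\to\infty}h(z)>0$.

Apply the renewal theorem [19] to the descending ladder heights of $S$, which are bounded and have no atoms. As $z\to\infty$, the undershoot $\ell-z-S_J$ converges in law to a measure $\nu$ that does not depend on $\ell$ and has a density that is positive near $0$. Since $h$ has only countably many discontinuities, (13) gives
$$h_-\ge\int h(\ell-u)\,\nu(du)-Ce^{-\ell}.$$
Let $\ell\to\infty$ along a sequence on which $h(\ell)\to h_+:=\limsup h$. Monotonicity of $U$ gives $h(\ell-u)\ge e^{-u}h(\ell)$. By Fatou's lemma, $h_-\ge\int\max(h_-,e^{-u}h_+)\,\nu(du)$. This forces $h_+=h_-$. ∎

Next we move away from $t_*$. The function $R_n(t,x)$ is log-convex in $t$ and equals $p^n-1$ at $t=0$. Interpolating between $0$ and $t_*$, we get
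$$R_n(t_*,x)\le R_n(t,x)\le\big(e^{\delta n}R_n(t_*,x)^\theta\big)^\beta . \tag{14}$$
Consequently
$$U_n(z):=\mathbb P\big(d_n(t)>e^{\beta z}\big)\le U(z-\delta n)\le Ae^{\delta n-z}. \tag{15}$$

For $1\le k\le n$ let $Q_{k,n}(t)=\max_x[R_n(t,x)-R_k(t,x)]$. Take $\rho$ with $z+\rho\ge0$, and discard the event $\inf V<-z-\rho$ by (7). Then apply (10) and (15) at each vertex of depth $k$, and sum using (5) and (6). The result is
$$\mathbb P\big(Q_{k,n}(t)>e^{\beta z}\big)\le e^{-z}\Big(e^{-\rho}+Ce^{\delta n}\,\frac{1+z+\rho}{\sqrt k}\Big). \tag{16}$$
At $t=t_*$ this also holds for $n=\infty$. Letting $k\to\infty$ and then $\rho\to\infty$ shows that the decreasing sequence $Q_{k,\infty}(t_*)$ tends to zero almost surely. So the series for $R$ converges uniformly.

From now on fix $y$, and write $L=\ln\Gamma$ and $H=L^2$. Choose $t=t_\Gamma(y)$ so that
$$e^{\delta\Gamma}=e^yL\sqrt\Gamma . \tag{17}$$
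Then $\delta\sim L/(2\Gamma)$ and $\beta\to1/\theta$, and the event $\{Y_\Gamma\ge y\}$ is $\{d_\Gamma(t)\le a\}$. Put $h_n(z)=e^zU_n(z)$. Constants may now depend on $y$, and $\Gamma$ is large.

**Lemma 2.** *(a) For all $n\le\Gamma$ and all $z$, $h_n(z)\le CL^2(1+\max(z,0))$.*

*(b) As $\Gamma\to\infty$, $h_n(z)\to K$ uniformly in $\sqrt\Gamma\le n\le\Gamma/2$ and $H/2\le z\le H$.*

*Proof.* (a) The claim is trivial for $z\le\beta^{-1}\ln2$. Take $k=\lfloor\Gamma/L\rfloor$, so that $e^{\delta k}\le C$. For $n\le k$ use (15). For $n>k$ use $d_n\le d_k+Q_{k,n}$, and give each term half of the threshold $e^{\beta z}$. Apply (15) to the first term and (16) with $\rho=0$ to the second. The claim follows because $e^{\delta n}/\sqrt k\le CL^{3/2}$.

(b) For the upper bound take $k=\lfloor\Gamma^{3/4}\rfloor$ and $n'=\lfloor\Gamma/2\rfloor$. Then $d_n\le d_k+Q_{k,n'}$. Split the threshold in the proportions $1-1/L$ and $1/L$. Since $\delta k\to0$, Eq. (15) and Lemma 1 bound the first probability by $(K+o(1))e^{-z}$. By (16) with $\rho=L$, the second is at most
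$$e^{-z}L^{1/\beta}\big(\Gamma^{-1}+CL^{5/2}\Gamma^{-1/8}\big)=o(e^{-z}).$$

For the lower bound take $k=\lfloor\sqrt\Gamma\rfloor$. Then $d_n(t)\ge X-Q_{k,\infty}(t_*)$ and $e^{\beta z}\le e^{z/\theta}$, so
$$U_n(z)\ge\mathbb P\big(X>(1+1/L)e^{z/\theta}\big)-\mathbb P\big(Q_{k,\infty}(t_*)>e^{z/\theta}/L\big).$$
The first term is $(K+o(1))e^{-z}$. By (16) with $\rho=L$, the second is at most $e^{-z}L^\theta(\Gamma^{-1}+CL^2\Gamma^{-1/4})=o(e^{-z})$. ∎

**Lemma 3.** *Let $m=\lfloor\Gamma^{1/4}\rfloor$ and $n=\Gamma-m$. Uniformly in $L^6\le z\le\Gamma^{1/3}$,*
$$U_n(z)=(1+o(1))\,Kc_0\,e^y\,z\,e^{-z}.$$

*Proof.* Let $\mathcal L$ be the set of vertices $v$ with $|v|<n$ at which $z+V$ falls below $H$ for the first time along the path from the root. For $v\in\mathcal L$ put $\zeta_v=z+V(v)-\delta|v|$. Steps are at least $-B$ and $\delta\Gamma=O(L)$, so $H/2+1\le\zeta_v\le H$. For $0\le\varepsilon\le1$ define
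$$\mathcal N_\varepsilon=\#\big\{v\in\mathcal L:\ d^v_{n-|v|}(t)>e^{\beta(\zeta_v-\varepsilon)}\big\}.$$

By (10), $\mathcal N_0\ge1$ implies $d_n(t)>e^{\beta z}$. In the other direction, along any path the terms of (2) that precede $\mathcal L$ (all terms, if the path misses $\mathcal L$) add up to at most
$$p\,\Gamma\,e^{-\beta(H-\delta\Gamma)}e^{\beta z}=o(e^{\beta z}).$$
Thus for each fixed $\varepsilon>0$ and large $\Gamma$,
$$\mathbb E\mathcal N_0-\mathbb E[\mathcal N_0(\mathcal N_0-1)]\le U_n(z)\le\mathbb E\mathcal N_\varepsilon . \tag{18}$$

We compute the first moment. Let $J$ be the first time that $z+S_k<H$. By (5),
$$\mathbb E\mathcal N_\varepsilon=e^{\varepsilon-z}\,\mathbb E\big[e^{\delta J}h_{n-J}(z+S_J-\delta J-\varepsilon);\ J<n\big]. \tag{19}$$
Since $z^3\le\Gamma$, Eq. (6) gives, for real $k\in[\Gamma/3,\Gamma]$,
$$\mathbb P(J>k)=c_0(z-H)k^{-1/2}+O(\Gamma^{-1/2}). \tag{20}$$

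On the range $n-\Gamma/2<J\le n-\sqrt\Gamma$, the factor $h_{n-J}$ in (19) is $K+o(1)$ by Lemma 2(b). Integration by parts using (20) shows that the expectation of $e^{\delta J}$ over this range equals
$$\frac{c_0(z-H)}2\int_{n-\Gamma/2}^{n-\sqrt\Gamma}e^{\delta k}k^{-3/2}dk+O\big(e^{\delta\Gamma}\Gamma^{-1/2}\big).$$
The error is $O(L)$. Since $\delta\Gamma\to\infty$ and $\delta(m+\sqrt\Gamma)\to0$, the integral is asymptotic to
$$\frac{e^{\delta\Gamma}}{\delta\,\Gamma^{3/2}}\to2e^y .$$
This is the step that dictates the centering in (8). The range therefore contributes $(1+o(1))Kc_0e^yz$ to the expectation in (19).

On the two remaining ranges $h_{n-J}\le CL^4$, by Lemma 2(a). By (20) and (6) respectively,
$$\mathbb E[e^{\delta J};\,n-\sqrt\Gamma<J<n]\le Ce^{\delta\Gamma}\big(z/\Gamma+\Gamma^{-1/2}\big)\le CL,$$
$$\mathbb E[e^{\delta J};\,J\le n-\Gamma/2]\le e^{\delta\Gamma/L}+e^{\delta\Gamma/2}\,\mathbb P(J>\Gamma/L)\le C+CzL\Gamma^{-1/4}.$$
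As $z\ge L^6$, both ranges contribute $o(z)$. Hence
$$\mathbb E\mathcal N_\varepsilon=(1+o(1))\,e^\varepsilon Kc_0e^yze^{-z}.$$

It remains to bound the number of pairs. Let $w$ be a vertex with $|w|<n$ that has no strict ancestor in $\mathcal L$, and condition on the barriers at depths less than $|w|$. By (15) and (5), the mean number of vertices at or below $w$ counted by $\mathcal N_0$ is at most
$$Ae^{\delta\Gamma-z-V(w)}\le Ae^{\delta\Gamma+B-H}.$$
Two distinct counted vertices lie at or below two siblings of this kind, whose subtrees are independent. Use the left-hand bound for one sibling and the right-hand bound for the other. Summing over depths with $\mathbb EM_k=1$, we find
$$\mathbb E[\mathcal N_0(\mathcal N_0-1)]\le C\,\Gamma\,e^{2\delta\Gamma-H}e^{-z}=o(e^{-z}).$$
Insert both moments in (18) and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* Given the other barriers, $X$ is a strictly decreasing function of $\omega_\varnothing$ that tends to zero at infinity, by (11). So $X$ has no atoms, and $\mathbb P(X<a)>0$ for all $a$ if $\xi$ is unbounded below.

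Take $m$ and $n$ as in Lemma 3, and condition on the barriers at depths less than $m$. We have $\delta m\to0$ and $\beta\theta\to1$. By (14) and the uniform convergence of the series for $R$,
$$\sup_x|R_m(t,x)-R(x)|\to0\quad\text{almost surely.}$$
On $\{X>a\}$ the conditional probability of $\{d_\Gamma(t)\le a\}$ is therefore eventually zero. On $\{X<a\}$, by (10), it eventually equals
$$\prod_{|v|=m}\big(1-U_n(z_v)\big),\qquad z_v=V(v)-\delta m+\beta^{-1}\ln\big(a-R_m(t,v)\big). \tag{21}$$
On this event $z_v=V(v)+\theta\ln(a-R(x))+o(1)$, uniformly over $v$ and over rays $x$ through $v$. In particular $z_v-V(v)$ is bounded by a finite random constant.

Call $v$ *regular* if $2L^6\le V(v)\le\Gamma^{1/3}/2$. Recall that eventually $V(v)>0$ for all $v$ of depth $m$. By Lemma 2(a), the other vertices contribute
$$O(L^8M_m)+O\big(p^mL^2\Gamma^{1/3}e^{-\Gamma^{1/3}/2}\big)$$
to each of the sums $\sum U_n(z_v)$ and $\sum V(v)e^{-V(v)}$. This tends to zero in probability, by (7). Lemma 3 applies to the regular vertices. Together with the weak convergence to $\mu$, it gives
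$$\sum_{|v|=m}U_n(z_v)\to Kc_0e^y\int\frac{\mu(dx)}{(a-R(x))^\theta},\qquad \max_{|v|=m}U_n(z_v)\to0,$$
in probability on $\{X<a\}$. Now (21) and bounded convergence prove (9).

On $\{X>a\}$ we have $d_\Gamma(t_*)>a$ for large $\Gamma$. There $\tau_\Gamma(a)>t_*$ and $Y_\Gamma\to-\infty$. On $\{X<a\}$ the integral in (9) is positive and finite, so $\Phi(-\infty)=\mathbb P(X<a)$ and $\Phi(+\infty)=0$. This completes (ii), and shows that $\tau_\Gamma(a)\to t_*$ in probability on $\{X<a\}$.

Since $d_\Gamma$ increases with $\Gamma$, so does $\tau_\Gamma(a)$, and the convergence is almost sure. All $\lambda_v$ are at least $\kappa\omega_\varnothing$, so
$$d_\Gamma(t)\le Xe^{-\kappa\omega_\varnothing(t-t_*)}\qquad\text{for all }\Gamma\text{ and all }t\ge t_*. \tag{22}$$
Hence $\tau_\infty(a)$ is finite. Finally, $\mathbb P(X>a)=U(\theta\ln a)\sim Ka^{-\theta}$ by Lemma 1. ∎

The limit law also shows how large the last lacunae are. The quantity $d_{\Gamma-\gamma}$ measures the deviation from equilibrium when only basins of level $\gamma$ are resolved. For $\gamma=\lfloor2u\Gamma/\ln\Gamma\rfloor$, Eq. (17) gives $t_\Gamma(y)=t_{\Gamma-\gamma}(y-u+o(1))$. At this time
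$$\mathbb P(d_{\Gamma-\gamma}\le a<d_\Gamma)\to\Phi(y-u)-\Phi(y).$$
As $u$ runs from $0$ to $\infty$, the limit grows from $0$ to $\mathbb P(X<a)-\Phi(y)$, the full limiting probability that $X<a$ and a lacuna is present. On $\{X<a\}$ the last lacunae thus belong to levels of order $\Gamma/\ln\Gamma$, rather than to basins of bounded size.

The atom of $\tau_\infty(a)$ at the threshold is an effect of disorder. For the nonrandom matrix, $\omega\equiv1$, Eq. (2) is a geometric series with threshold $\ln p/\kappa$. The series diverges at the threshold, so $\tau_\infty(a)$ lies strictly above it for every $a$. With atomless disorder of any strength, $\lim_\Gamma d_\Gamma(t)$ instead jumps at $t_*$ from infinity to the finite value $X$.

Our results do not contradict the overlap law of [4] for the modes of a single level. They show that this law does not describe trapping. Beyond $t_0$ the deep levels have a negligible share of (3), and (22) excludes confinement uniformly in $N$.

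For weak Gaussian disorder, the regime of [3], freezing comes much later even than $t_*$. As $\sigma\to0$ we have $\psi(t)\to\ln p-\kappa t$ and $\psi'(t)\to-\kappa$ for each $t$. Hence $t_{\rm cr}\to\infty$, and $t_{\rm cr}/t_*=-\psi(t_{\rm cr})/\ln p\to\infty$.

Positivity of the rates was used throughout. The theorems do not cover the linearized Gaussian matrix, which has negative off-diagonal entries when $\Gamma$ is large, nor landscapes of positive slope.

To summarize, in the marginal random Parisi landscape lacunae are present from the start and then close, and polymer freezing comes after the averaged relaxation. The freezing time still shapes the kinetics. It fixes the lower bound $t_*$ on the lifetime of lacunae, the exponent $\theta$ in the probability of exceeding that bound, and the coefficient of the correction $\frac12\ln\Gamma+\ln\ln\Gamma$.

---

[1] A. T. Ogielski and D. L. Stein, Phys. Rev. Lett. **55**, 1634 (1985).

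[2] S. V. Kozyrev, V. Al. Osipov and V. A. Avetisov, J. Math. Phys. **46**, 063302 (2005).

[3] V. A. Avetisov, A. Kh. Bikulov and S. K. Nechaev, *Random hierarchical matrices: spectral properties and relation to polymers on disordered trees*, arXiv:0805.3543.

[4] B. Derrida and H. Spohn, J. Stat. Phys. **51**, 817 (1988).

[5] A. Bendikov, A. Grigor'yan, S. Molchanov and G. Samorodnitsky, Izv. Math. **79**, 859 (2015).

[6] A. Bendikov, A. Braverman and J. Pike, *Poisson statistics of eigenvalues in the hierarchical Dyson model*, arXiv:1510.05312.

[7] E. Aïdékon, Ann. Probab. **41**, 1362 (2013).

[8] B. Mallein, *A short proof of the asymptotic of the minimum of the branching random walk after time n*, arXiv:1607.05501.

[9] E. Aïdékon, Y. Hu and Z. Shi, *Boundedness of discounted tree sums*, arXiv:2409.01048.

[10] A. Skiredj and I. Berrada, *Persistent occupation and critical marked sums on branching random walks*, arXiv:2610.33897.

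[11] J. D. Biggins, J. Appl. Probab. **14**, 25 (1977).

[12] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[13] S. V. Nagaev, *On the speed of convergence of the distribution of maximum sums of independent random variables*, Theory Probab. Appl. **15**, 309 (1970).

[14] J. D. Biggins and A. E. Kyprianou, Adv. Appl. Probab. **36**, 544 (2004).

[15] S. P. Lalley and T. Sellke, Ann. Probab. **15**, 1052 (1987).

[16] T. Madaule, *The tail distribution of the derivative martingale and the global minimum of the branching random walk*, arXiv:1606.03211.

[17] M. Maślanka, *Tail asymptotics of maximums on trees in the critical case*, arXiv:1609.00993.

[18] R. Durrett and T. M. Liggett, Z. Wahrsch. Verw. Gebiete **64**, 275 (1983).

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Ch. XI.
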